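# How Far Retraction Methods for Feasibility Problems Can Be Accelerated in 2-Uniformly Smooth Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study methods that seek a common point of sunny nonexpansive retracts by evaluating the retractions and forming affine combinations. For affine retracts in spaces with smoothness constant $\kappa$ and convexity constant $c$, where $0<c<1<\kappa$, we prove that the best guaranteed feasibility error after $n$ steps has exact order $n^{-\sigma}$, with
$$\sigma=\frac12+\frac2\pi\arctan\sqrt{c/\kappa}.$$
The lower bound holds in an almost Euclidean renorming of $\ell^2$ that satisfies all hypotheses of a theorem of Witthayarat, Cho, and Kumam. In another such renorming, their parallel algorithm, with suitable parameters, has a fixed point residual of optimal order for arbitrary retracts. We also find the optimal residual exponent for complex affine retracts in $\ell^2(X)$, for every 2-uniformly smooth complex space $X$ of dimension at least two. It equals the Hilbert space exponent only when $X$ is a Hilbert space.

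## 1. Introduction

Let $E$ be a 2-uniformly smooth real Banach space with normalized duality mapping $J$. There are constants $0\le c\le1\le\kappa$ such that
$$c\|y\|^2\le\|x+y\|^2-\|x\|^2-2\langle y,Jx\rangle\le\kappa\|y\|^2,\qquad\forall x,y\in E.\tag{1.1}$$
The least admissible $\kappa$ is written $2K^2$, and $K$ is called the best smooth constant. One can take $c>0$ exactly when $E$ is 2-uniformly convex [1]. Hilbert spaces have $c=\kappa=1$.

A retraction $Q$ of $E$ onto a closed convex set $C$ is *sunny* if $Q(Qx+t(x-Qx))=Qx$ for all $x\in E$ and $t\ge0$. By a *retract* we mean the range of a sunny nonexpansive retraction. We call it *affine* if $Qx=z+P(x-z)$, where $P$ is a linear projection with $\|P\|\le1$. It is *complex affine* if, in addition, $E$ is a complex space and $P$ is complex linear.

Given retracts $C_1,\dots,C_N$ with retractions $Q_1,\dots,Q_N$, the *feasibility problem* is to find a point of $\Omega=\bigcap_iC_i$, which we assume nonempty. Each $C_i$ is the zero set of the m-accretive operator $Q_i^{-1}-I$, all of whose resolvents equal $Q_i$.

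In 2012, Witthayarat, Cho, and Kumam [2] introduced a parallel algorithm for common zeros of accretive operators and applied it to feasibility problems. For retracts and a constant contraction, their result reads as follows.

**Theorem WCK** (see [2, Theorems 3.2 and 4.1]). *Let $E$ be uniformly convex and 2-uniformly smooth, with $J$ weakly sequentially continuous. Define*
$$x_{n+1}=\alpha_nx_0+\beta_nx_n+\gamma_n\sum_{i=1}^N\delta_{i,n}Q_ix_n,\tag{1.2}$$
*where the coefficients lie in $(0,1)$ and $\alpha_n+\beta_n+\gamma_n=\sum_i\delta_{i,n}=1$. Suppose that $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0<\liminf\beta_n\le\limsup\beta_n<1$, and $\delta_{i,n}\to\delta_i\in(0,1)$. Then $x_n\to Q_\Omega x_0$, where $Q_\Omega$ is the sunny nonexpansive retraction onto $\Omega$.*

We ask how much faster an algorithm built from the same operations can be. Put $G=N^{-1}\sum_iQ_i$, and define the *feasibility error* and the *residual* by
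$$d(x)=\max_i\|x-Q_ix\|,\qquad r(x)=\|x-Gx\|.\tag{1.3}$$
Up to a factor of 2, $d(x)$ is the largest distance from $x$ to one of the sets.

**Definition 1.1.** Let $S_0=\{x_0\}$, and let $S_{n+1}$ be the real affine hull of $S_n\cup Q_1S_n\cup\dots\cup Q_NS_n$. A *retraction method* is any rule that produces points $x_n\in S_n$.

The coefficients may depend on the problem in any way. The definition covers (1.2), as well as cyclic, inertial, Douglas–Rachford, and Anderson schemes, with one step counted for each round of evaluations.

In a Hilbert space, $I-G$ is the gradient of a smooth convex function. Nesterov's method [3] therefore gives $d(x_n)=O(n^{-1})$, whereas the exponent of cyclic projections onto subspaces is $1/2$ (Reich and Zalas [4]). In any Banach space, the argument of Sabach and Shtern [5] gives $r(x_n)=O(n^{-1})$ for (1.2) with suitable parameters, and hence $d(x_n)=O(n^{-1/2})$ when $c>0$.

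Residual lower bounds of order $n^{-1}$ are known for general nonexpansive mappings [6, 7]. They do not apply to averages of retractions: for affine sets in a Hilbert space the residual can be made $O(n^{-2})$.

For linear projections of norm one in Banach spaces, convergence of averages and averaged products was proved by Reich [8] and by Badea and Lyubich [9]. The closest work to ours is that of Badea and Seifert [10], who located the numerical range of a product of such projections and deduced estimates for its powers. We know of no earlier determination of the optimal rate over all retraction methods outside Hilbert space.

In this paper, we show that the rate is governed by
$$\theta(c,\kappa)=\arcsin\frac{\kappa-c}{\kappa+c},\qquad \sigma(c,\kappa)=1-\frac{\theta(c,\kappa)}\pi=\frac12+\frac2\pi\arctan\sqrt{\frac c\kappa}.\tag{1.4}$$
For affine retracts, an explicit method gives $r(x_n)=O(n^{-2\sigma})$, and $d(x_n)=O(n^{-\sigma})$ if $c>0$ (Theorem 3.2). Whenever $0\le c<1<\kappa$, no retraction method improves these orders in a certain space that satisfies (1.1) and all hypotheses of Theorem WCK (Theorem 3.3). Theorem 3.4 identifies the exponent for complex affine retracts in individual spaces $\ell^2(X)$.

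The results have two restrictions. The lower bounds do not cover methods that use $J$ to generate new search directions. For $c>0$, the matching upper bound is proved only for affine retracts; for arbitrary retracts we show that the best feasibility exponent lies in $[1/2,\sigma]$.

## 2. Preliminaries

We use two standard consequences of (1.1):
$$\langle x-y,Jx-Jy\rangle\ge c\|x-y\|^2,\qquad\|Jx-Jy\|\le\kappa\|x-y\|.\tag{2.1}$$
Inequality (1.1) passes, with the same constants, to subspaces, $\ell^2$-sums, and vector-valued $L^2$ spaces.

**Proposition 2.1** (see [2, Proposition 2.1]). *A retraction $Q$ of $E$ onto $C$ is sunny and nonexpansive if and only if $\langle x-Qx,J(z-Qx)\rangle\le0$ for all $x\in E$ and $z\in C$.*

**Lemma 2.2.** *For all $x\in E$ and $z\in\Omega$, we have $c\,d(x)^2\le N\,r(x)\|x-z\|$.*

*Proof.* By (2.1) and Proposition 2.1,
$$c\|x-Q_ix\|^2\le\langle x-Q_ix,J(x-z)-J(Q_ix-z)\rangle\le\langle x-Q_ix,J(x-z)\rangle.$$
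Summing over $i$ proves the claim. $\square$

For a smooth complex Banach space $X$, put
$$[y,x]=\langle y,Jx\rangle-i\langle iy,Jx\rangle.$$
Then $[\,\cdot\,,x]$ is the unique complex linear functional of norm $\|x\|$ that takes the value $\|x\|^2$ at $x$. In particular, $[y,\lambda x]=\bar\lambda[y,x]$. For $0\le\theta\le\pi/2$, let $\Sigma_\theta$ be the closed convex sector $\{\rho e^{i\varphi}:\rho\ge0,\ |\varphi|\le\theta\}$.

**Definition 2.3.** The *angle* $\theta(X)$ is the least $\theta\in[0,\pi/2]$ such that
$$[x-y,x]-[x-y,y]\in\Sigma_\theta,\qquad\forall x,y\in X.\tag{2.2}$$

The angle exists because $J$ is monotone. Since the bracket on an $\ell^2$-sum is the sum of the coordinate brackets, $\theta(\ell^2(X))=\theta(X)$. An analogous scalar inequality underlies the sector estimate of Liskevich and Perelmuter [11] for semigroups on $L^p$.

**Lemma 2.4.** *Let $X$ be a smooth complex Banach space.*

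1. *$\theta(X)=0$ if and only if $X$ is a Hilbert space.*
2. *If $X$ satisfies (1.1), then $\theta(X)\le\theta(c,\kappa)$.*

*Proof.* (1) If $\theta(X)=0$, then $[x,y]+[y,x]$ is always real. Replacing $y$ by $iy$ shows that $[x,y]-[y,x]$ is purely imaginary. Thus $[x,y]=\overline{[y,x]}$, and the bracket is an inner product. The converse is clear.

(2) By homogeneity, assume that $w=x-y$ has norm one. On $\mathbb C=\mathbb R^2$ consider
$$g(\zeta)=\tfrac12\|y+\zeta w\|^2-\tfrac14(\kappa+c)|\zeta|^2.$$
By (1.1), both functions $\frac14(\kappa-c)|\zeta|^2\pm g(\zeta)$ are convex. Hence $\nabla g$ is Lipschitz with constant $(\kappa-c)/2$. Since $\nabla g(\zeta)=\overline{[w,y+\zeta w]}-\frac12(\kappa+c)\zeta$, comparison of $\zeta=1$ with $\zeta=0$ gives
$$\Big|[w,x]-[w,y]-\frac{\kappa+c}2\Big|\le\frac{\kappa-c}2.$$
This disc lies in $\Sigma_{\theta(c,\kappa)}$. $\square$

The exponent in the next lemma is classical. It comes from Szegő's Markov inequality at a corner [12]; see Nevanlinna [13] for the role of such estimates in linear iterations. We need a version that allows a small error in the angle, and we prove it by Carleman's method.

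**Lemma 2.5.** *Let $0\le\theta\le\pi/2$, $\sigma=1-\theta/\pi$, $L\ge0$, and $0<R\le1$. Suppose that for each $\rho\in(0,R]$ we are given $m_\rho\in\mathbb C$ with*
$$|m_\rho|=\rho,\qquad\theta-L\rho^{1/10}\le|\arg m_\rho|\le\pi/2.\tag{2.3}$$
*For $n\ge1$, put $\rho_n=e^{-2}Rn^{-2\sigma}$. Then there are finitely many points $m_1,\dots,m_k$ in $\{m_\rho:\rho_n\le\rho\le R\}$ and weights $\pi_l\ge0$ with sum one such that*
$$\sum_l\pi_l|p(m_l)|^2\ge b_0^2\tag{2.4}$$
*for every real polynomial $p$ of degree at most $n$ with $p(0)=1$. Here $b_0>0$ depends only on $L$.*

*Proof.* Fix such a polynomial, and let $s=\sup_{\rho_n\le\rho\le R}|p(m_\rho)|>0$. Apply Lagrange interpolation at the given points of moduli $R(n+j)/(2n)$, $0\le j\le n$. This yields
$$|p(z)|\le s\sum_{j=0}^n\frac{(4n)^n}{j!(n-j)!}=s\frac{(8n)^n}{n!}\le se^{4n},\qquad|z|\le R.\tag{2.5}$$

Choose a smooth nondecreasing convex function $\chi$ that vanishes on $(-\infty,0]$ and satisfies $t-1\le\chi(t)\le t$ for $t\ge0$. The function $U(z)=\chi(\log(|p(z)|/s))$ is smooth, nonnegative, and subharmonic. Write $z=e^{t+i\varphi}$ and
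$$I(t)=\int_0^{2\pi}U^2\,d\varphi.$$
Since $U^2$ is subharmonic, $I$ is nondecreasing and $I\ge2\pi U(0)^2$.

Let $t_0=\log\rho_n$ and $t_1=\log R$. For $t_0\le t\le t_1$, the function $U$ vanishes at $m_{e^t}$ and, because $p$ is real, at its conjugate. These points divide the circle into arcs of angle at most $\pi/\lambda(t)$, where
$$\lambda(t)=\max\Big\{\frac12,\ \frac{\pi}{2(\pi-\theta+Le^{t/10})}\Big\}\ge\frac1{2\sigma}-Le^{t/10}.$$
Subharmonicity, integration by parts, and Wirtinger's inequality on these arcs give
$$I''\ge2\int_0^{2\pi}(U_t^2+U_\varphi^2)\,d\varphi\ge2\int_0^{2\pi}(U_t^2+\lambda^2U^2)\,d\varphi\ge\max\{I/2,\ 2\lambda I'\}.$$
The bound $I''\ge I/2$ gives $I'(t_0+1)\ge\pi U(0)^2$. Since $t_1-t_0-2=2\sigma\log n$, the bound $I''\ge2\lambda I'$ then gives
$$I(t_1)\ge I'(t_1-1)\ge\pi U(0)^2n^2e^{-20L}.$$
By (2.5), $I(t_1)\le32\pi n^2$. Hence $U(0)\le6e^{10L}$, and
$$s\ge2b_0:=\exp(-1-6e^{10L}).$$

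The supremum that defines $s$ is a norm on the finite-dimensional space of polynomials of degree at most $n$. A sufficiently fine finite net $\{m_l\}$ in $\{m_\rho:\rho_n\le\rho\le R\}$ therefore satisfies $\max_l|p(m_l)|\ge b_0$ for all admissible $p$. The left side of (2.4) is convex in $p$ and linear on the compact simplex of weights. The minimax theorem [14] now supplies the weights. $\square$

## 3. Main Results

Our lower bounds are built from pairs of complex lines. For nonzero vectors $u,v$ in a smooth complex space, define
$$m(u,v)=1-\frac{[u,v][v,u]}{\|u\|^2\|v\|^2}.\tag{3.1}$$
This number depends only on the lines $\mathbb Cu$ and $\mathbb Cv$. It satisfies $|1-m|\le1$, so $\operatorname{Re}m\ge0$. In a Hilbert space it is real. Its argument in other spaces is what obstructs acceleration.

**Lemma 3.1.** *Let $E$ be an $\ell^2$-sum of complex spaces satisfying (1.1), each repeated infinitely often. Let $\theta,\sigma,L,R$ be as in Lemma 2.5, with $R\le1/2$. Suppose that for every $\rho\in(0,R]$ some summand contains a pair $u,v$ for which $m_\rho=m(u,v)$ satisfies (2.3).*

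*Then there is $b>0$ with the following property. For every $n\ge1$, there are two finite-dimensional complex affine retracts with $\Omega=\{0\}$, and a unit vector $x_0$, such that*
$$d(x)\ge bn^{-\sigma},\qquad r(x)\ge bn^{-2\sigma},\qquad\forall x\in S_n.\tag{3.2}$$

*Proof.* First consider one pair with $0<|m|\le1/2$. Rescale it so that $\|u\|=[v,u]=1$, and put $e=v-u$. Then $\|v\|\ge1$, $[e,u]=0$, and $[e,v]=m\|v\|^2$. By (2.1),
$$|m|\le|[e,v]-[e,u]|\le\kappa\|e\|^2.$$
The projections $P_ux=[x,u]u$ and $P_vx=[x,v]v/\|v\|^2$ have norm one. For $x=a_1u+a_2v$,
$$P_ux=(a_1+a_2)u,\qquad P_vx=((1-m)a_1+a_2)v.\tag{3.3}$$
Thus $x-P_ux=a_2e$ and $(I-P_u)(x-P_vx)=-a_1(1-m)e$. Since $\|I-P_u\|\le2$, we obtain
$$|a_1+a_2|\sqrt{|m|/\kappa}\le\|x-P_ux\|+4\|x-P_vx\|.\tag{3.4}$$
For $w=x-\frac12(P_ux+P_vx)$, we have $2[w,u]=a_1m$ and $2[w,v]=a_2m\|v\|^2$. Therefore
$$|a_1+a_2|\,|m|\le4\|w\|.\tag{3.5}$$

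Now take $m_l$ and $\pi_l$ from Lemma 2.5, and place the corresponding normalized pairs $u_l,v_l$ in distinct summands. Define
$$Q_1=\bigoplus_lP_{u_l},\qquad Q_2=\bigoplus_lP_{v_l},\qquad x_0=(\sqrt{\pi_l}\,u_l)_l,$$
with all three equal to zero on the remaining summands. Then $\|x_0\|=1$, and $\Omega=\{0\}$ because every $m_l$ is nonzero.

By (3.3) and induction, each $x\in S_n$ has coordinates
$$\sqrt{\pi_l}\,\big(p_1(m_l)u_l+p_2(m_l)v_l\big),$$
where $p_1,p_2$ are real polynomials of degree at most $n$ with $p_1(0)+p_2(0)=1$. Take $\ell^2$-norms in (3.4) and (3.5), and apply (2.4) to $p_1+p_2$. This gives $5d(x)\ge b_0\sqrt{\rho_n/\kappa}$ and $4r(x)\ge b_0\rho_n$, which proves (3.2). $\square$

Next we give a method that attains these orders. It is a convolution quadrature, in the sense of Lubich [15], for a differential equation of fractional order, followed by Cesàro averaging. Given $\mu\in[1,2]$, define numbers $h_k$ by
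$$\sum_{k\ge0}h_k\zeta^k=\tfrac1{32}(2-\zeta)(1-\zeta)^{-\mu},$$
and set
$$y_k=x_0-\sum_{l=0}^{k-1}h_{k-1-l}(y_l-Gy_l),\qquad x_n=\binom{n+4}4^{-1}\sum_{k=0}^n\binom{n-k+3}3y_k.\tag{3.6}$$
The weights in the last sum add up to one, so $x_n\in S_n$.

**Theorem 3.2.** *Let $E$ satisfy (1.1), and assume one of the following:*

- *(a) the retracts are affine and $\theta=\theta(c,\kappa)$;*
- *(b) $E$ is complex, the retracts are complex affine, and $\theta=\theta(E)$.*

*Put $\sigma=1-\theta/\pi$ and $\mu=2\sigma$. There is an absolute constant $C_0$ such that (3.6) satisfies*
$$r(x_n)\le C_0\,n^{-2\sigma}\operatorname{dist}(x_0,\Omega),\qquad n\ge1.$$
*If $c>0$, then $x_n\to Q_\Omega x_0$ strongly and*
$$d(x_n)\le C_0\sqrt{N/c}\;n^{-\sigma}\operatorname{dist}(x_0,\Omega).$$

*Proof.* In case (a), complexify $E$ by
$$\|x+iy\|^2=\frac1\pi\int_0^{2\pi}\|x\cos t-y\sin t\|^2\,dt.$$
This space contains $E$ isometrically and satisfies (1.1), and linear contractions of $E$ extend to complex linear contractions. By Lemma 2.4, it suffices in both cases to treat a complex space with $\theta(E)\le\theta$.

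Translate an arbitrary point of $\Omega$ to the origin. Then the $Q_i$ are linear projections of norm at most one. Put $A=I-G$.

*Step 1. We show that $[Ax,x]\in\Sigma_\theta$ for all $x$.*

Let $y=Q_ix$. The functional $[Q_i\,\cdot\,,y]$ has norm at most $\|y\|$ and takes the value $\|y\|^2$ at $y$. By smoothness it equals $[\,\cdot\,,y]$. Hence $[x-y,y]=0$, and (2.2) gives $[x-y,x]\in\Sigma_\theta$. Now average over $i$.

*Step 2. We prove a scalar estimate.*

Let $|\zeta|<1$, $\omega=1-\zeta$, and $a\in\Sigma_\theta$ with $|a|\le1/16$. We claim that
$$|\omega^\mu+(1-\omega^2)a|\ge\tfrac12(1-|\zeta|)|\omega|^{\mu-1}.\tag{3.7}$$
Put $\varphi=|\arg\omega|<\pi/2$ and $H=\max\{|\omega|^\mu,|a|\}$. The angle between $\omega^\mu$ and $a$ is at most
$$\mu\varphi+\theta=\pi-\mu(\pi/2-\varphi)\le\pi/2+\varphi.$$
Hence $|\omega^\mu+a|\ge H\cos\varphi$.

We also have $|a||\omega|^2\le H|\omega|/4$. This is immediate if $|\omega|\le1/4$, and otherwise it follows from $|a|\le1/16$ and $|\omega|^{\mu-1}\ge1/4$.

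Finally, $|1-\omega|<1$ implies $|\omega|<2\cos\varphi$. The left side of (3.7) is therefore at least $\frac12H\cos\varphi$. Since $|\omega|\cos\varphi\ge1-|\zeta|$, the claim follows.

*Step 3. We estimate the generating function of the iterates.*

Write $y_k=q_k(A)x_0$ and $F(\zeta)=\sum_kq_k(A)\zeta^k$. As an identity of formal power series, (3.6) reads
$$D(\zeta)F(\zeta)=\omega^{\mu-1}I,\qquad D(\zeta)=\omega^\mu I+\tfrac1{32}(1-\omega^2)A.\tag{3.8}$$
For $\|x\|=1$, apply (3.7) with $a=[Ax,x]/32$. This is allowed by Step 1 and $\|A\|\le2$. We get
$$\|D(\zeta)x\|\ge|[D(\zeta)x,x]|\ge\tfrac12(1-|\zeta|)|\omega|^{\mu-1}.$$
Since $D(0)=I$, the method of continuity shows that $D(\zeta)$ is invertible throughout the open unit disc. Thus $F$ is analytic there. Using (3.8), $1-\omega^2=\zeta(2-\zeta)$, and $|\omega|\ge1-|\zeta|$, we obtain
$$\|F(\zeta)\|\le\frac2{1-|\zeta|},\qquad\|AF(\zeta)\|\le\frac{96|\omega|^\mu}{|\zeta|(1-|\zeta|)}.\tag{3.9}$$

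*Step 4. We derive the rates.*

Write $x_n=p_n(A)x_0$. Then $\binom{n+4}4p_n(A)$ is the $n$th Taylor coefficient of $\omega^{-4}F$. On the circle $\zeta=\frac n{n+1}e^{it}$, $|t|\le\pi$, we have $|\zeta|^{-n}\le e$, and $|\omega|$ is at least a fixed multiple of $n^{-1}+|t|$. Hence
$$\int_{-\pi}^{\pi}|\omega|^{-s}\,dt=O(n^{s-1})\quad\text{uniformly for }2\le s\le4.$$
Cauchy's formula and (3.9), with $s=4$ and $s=4-\mu$, give
$$\|p_n(A)\|\le C_0,\qquad\|Ap_n(A)\|\le C_0n^{-\mu}.\tag{3.10}$$
The origin was an arbitrary point of $\Omega$, so both rates follow from (3.10) and Lemma 2.2.

Since $E$ is reflexive, the mean ergodic theorem gives a projection $\Pi$ onto $\ker A$ along $\overline{\operatorname{ran}A}$, with $\|\Pi\|\le1$. By (3.10) and $p_n(0)=1$, we have $p_n(A)\to\Pi$ strongly. If $c>0$, Lemma 2.2 gives $\ker A=\Omega$, so $\Pi=Q_\Omega$. $\square$

We now show that Theorem 3.2(a) is optimal for all $0\le c<1<\kappa$.

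**Theorem 3.3.** *Let $0\le c<1<\kappa$ and $0<\eta<1$, and put $\sigma=\sigma(c,\kappa)$. There is a norm on $\ell^2$ with $(1-\eta)\|x\|_2\le\|x\|\le\|x\|_2$ such that $E=(\ell^2,\|\cdot\|)$ has the following properties.*

1. *$E$ satisfies (1.1), and its best smooth constant is $\sqrt{\kappa/2}$.*
2. *$E$ is uniformly convex, and $J$ is weakly sequentially continuous.*
3. *There is $b>0$ such that, for every $n\ge1$, there are two finite-dimensional affine retracts with $\Omega=\{0\}$ and a unit vector $x_0$ for which (3.2) holds.*

*Proof. Step 1. We construct a family of norms on $\mathbb C^2$.*

Let $T=(\kappa-c)/(1-c)>1$, and define
$$\psi(t)=\begin{cases}\kappa t,&0\le t\le1,\\ \kappa+c(t-1),&1\le t\le T,\\ t,&t\ge T,\end{cases}\qquad\phi(t)=-\int_t^\infty(\psi(s)-s)\,ds.$$
Put $W(z_1,z_2)=|z_1|^2\phi(|z_2|/|z_1|)$, with $W=0$ when $z_1=0$.

The function $\zeta\mapsto\phi(|\zeta|)$ is quadratic near zero, has compact support, and has a Lipschitz gradient. Since $W$ is homogeneous of degree two, it also has a Lipschitz gradient. Almost everywhere, its Hessian in the variable $z_2$ has eigenvalues $\psi'(t)-1$ and $\psi(t)/t-1$, where $t=|z_2|/|z_1|$. Both lie in $[c-1,\kappa-1]$.

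For $\Lambda\ge1$ and $0<\varepsilon\le1/\Lambda$, set
$$\Phi_\varepsilon(z)=\tfrac12|z|^2+(1-\Lambda\varepsilon)\varepsilon^2W(z_1,z_2/\varepsilon),$$
where $|z|$ is the Euclidean norm. In the Hessian of the second term, every block other than the $z_2z_2$ block is $O(\varepsilon)$. So there is $C_1$, depending only on $c$ and $\kappa$, such that
$$(1-C_1\varepsilon^2)|h|^2\le2\Phi_\varepsilon(h)\le|h|^2\tag{3.11}$$
and, almost everywhere,
$$\big(c+\Lambda\varepsilon(1-c)-C_1\varepsilon\big)|h|^2\le D^2\Phi_\varepsilon(h,h)\le\big(\kappa-\Lambda\varepsilon(\kappa-1)+C_1\varepsilon\big)|h|^2.$$
Fix $\Lambda$ large enough that these bounds imply
$$(c+\varepsilon)|h|^2\le D^2\Phi_\varepsilon(h,h)\le2\kappa\,\Phi_\varepsilon(h).\tag{3.12}$$
For small $\varepsilon$, the formula $\|z\|_\varepsilon=(2\Phi_\varepsilon(z))^{1/2}$ then defines a strictly convex complex norm. Call the resulting space $X_\varepsilon$. Integrating (3.12) and using (3.11), we see that $X_\varepsilon$ satisfies (1.1).

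*Step 2. We define $E$ and prove (1) and (2).*

Let $E$ be the $\ell^2$-sum of countably many copies of each $X_\varepsilon$, where $\varepsilon=2^{-k}$ and $k\ge k_0$. It satisfies (1.1), and for large $k_0$ it has the required norm comparison.

Take $x=(1,0)$ and $y=(0,h)$ in $X_\varepsilon$, with $h$ small. The middle expression in (1.1) then equals $(\kappa-\Lambda\varepsilon(\kappa-1))\|y\|_\varepsilon^2$. Letting $\varepsilon\to0$ shows that $\kappa$ cannot be lowered.

The spaces $X_{2^{-k}}$ are strictly convex and finite dimensional, and their norms tend to the Euclidean norm uniformly on bounded sets. They therefore have a common modulus of convexity. Day's theorem [16] states that an $\ell^2$-sum of spaces with a common modulus of convexity is uniformly convex, so $E$ is uniformly convex.

The mapping $J$ acts coordinatewise and is continuous on each summand. For bounded sequences in $E$ or $E^*$, weak convergence is the same as coordinatewise convergence. Hence $J$ is weakly sequentially continuous.

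*Step 3. We compute $m(u,v)$ for suitable pairs.*

At the point $(1,\varepsilon te^{i\tau})$ of $X_\varepsilon$, the complex norming functional is a positive multiple of $z\mapsto z_1+\varepsilon g(t)e^{-i\tau}z_2$, where
$$g(t)=\frac{t+(1-\Lambda\varepsilon)\phi'(t)}{1+(1-\Lambda\varepsilon)\varepsilon^2(2\phi(t)-t\phi'(t))}.$$
We have $g=\psi+O(\varepsilon)$ in $C^1[1,T]$. In particular, $g(1)=\kappa+O(\varepsilon)$ and $g'=c+O(\varepsilon)$ on this interval.

For $u=(1,\varepsilon)$ and $v=(1,\varepsilon te^{i\tau})$, formula (3.1) becomes
$$m=1-\frac{(1+\varepsilon^2g(1)te^{i\tau})(1+\varepsilon^2g(t)e^{-i\tau})}{(1+\varepsilon^2g(1))(1+\varepsilon^2tg(t))}=\frac{\varepsilon^2(te^{i\tau}-1)(g(t)e^{-i\tau}-g(1))}{(1+\varepsilon^2g(1))(1+\varepsilon^2tg(t))}.$$
Take $t=1+s$ and $\tau=as$, where $0<s\le\varepsilon$ and $a=\sqrt{(c+\varepsilon)/\kappa}$. Uniformly in $s$,
$$m=\varepsilon^2s^2\big((1+ia)(c-i\kappa a)+O(\varepsilon)\big)=\varepsilon^2s^2\big(2c-i(\kappa-c)a+O(\varepsilon)\big).\tag{3.13}$$
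The last bracket has modulus at least a fixed multiple of $\sqrt\varepsilon$, and its argument is $-\theta(c,\kappa)+O(\sqrt\varepsilon)$. For $c>0$, this follows from $\tan\theta(c,\kappa)=(\kappa-c)/(2\sqrt{c\kappa})$. For $c=0$, the bracket is $-i\sqrt{\kappa\varepsilon}+O(\varepsilon)$.

*Step 4. We prove (3).*

By (3.13) and continuity in $s$, the modulus $|m|$ takes every value in $(0,b_1\varepsilon^{9/2}]$, where $b_1>0$ does not depend on $\varepsilon$. Given a sufficiently small $\rho$, choose a dyadic $\varepsilon\in[\rho^{1/5},2\rho^{1/5}]$. Then $\rho\le\varepsilon^5\le b_1\varepsilon^{9/2}$. So $X_\varepsilon$ contains a pair with
$$|m|=\rho,\qquad|\arg m|\ge\theta(c,\kappa)-O(\rho^{1/10}).$$
Lemma 3.1 now gives (3). $\square$

The obstruction is not peculiar to these norms. In $\ell^2(X)$, the angle of $X$ always determines the exponent.

**Theorem 3.4.** *Let $X$ be a 2-uniformly smooth complex space with $\dim X\ge2$. Put $E=\ell^2(X)$ and $\sigma=1-\theta(X)/\pi$. Define*
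$$d_n(E)=\sup\inf_{x\in S_n}d(x),\qquad r_n(E)=\sup\inf_{x\in S_n}r(x),$$
*where the suprema run over pairs of complex affine retracts and starting points with $\operatorname{dist}(x_0,\Omega)\le1$. Then*
$$r_n(E)=n^{-2\sigma+o(1)},\qquad d_n(E)\ge n^{-\sigma+o(1)}.$$
*If $X$ is also 2-uniformly convex, then $d_n(E)=n^{-\sigma+o(1)}$.*

*Proof.* The upper bounds follow from Theorem 3.2(b). If $\theta(X)=0$, then $X$ is a Hilbert space, $m(u,v)$ takes every value in $(0,1)$, and Lemma 3.1 applies with $\theta=0$. Otherwise, it suffices to verify the hypothesis of that lemma, with $L=0$, for each $\theta\in[0,\theta(X))$.

*Step 1. We pass to a point of second differentiability.*

Choose $x,y$ for which (2.2) fails, and put $w=x-y$. Let $Y$ be their complex span. By (2.1) and Rademacher's theorem, the duality mapping of $Y$ is differentiable almost everywhere. At a point $u$ of differentiability, put
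$$B_u(a,h)=\frac d{dt}\Big|_{t=0}[a,u+th],\qquad a,h\in Y.$$
This form is complex linear in $a$ and real linear in $h$. Its real part is symmetric, since it is the Hessian of $\frac12\|\cdot\|^2$.

Suppose that $B_u(w,w)\in\Sigma_\theta$ for almost every $u$. Integration along almost every line parallel to $w$, followed by continuity, would give $[w,x]-[w,y]\in\Sigma_\theta$, a contradiction. Hence $B_u(w,w)\notin\Sigma_\theta$ for some $u\ne0$. By homogeneity, assume $\|u\|=1$.

*Step 2. We remove the component along $u$.*

Write $w=\alpha u+e$ with $[e,u]=0$. For every $\lambda\in\mathbb C$ we have $B_u(a,\lambda u)=\bar\lambda[a,u]$. Symmetry gives
$$\operatorname{Re}B_u(\lambda u,e)=\operatorname{Re}B_u(e,\lambda u)=0,$$
so $B_u(u,e)=0$. Thus $B_u(w,w)=|\alpha|^2+B_u(e,e)$. Since $\Sigma_\theta$ is a convex cone containing $[0,\infty)$, it follows that $B_u(e,e)\notin\Sigma_\theta$.

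*Step 3. We construct the pairs.*

For $v=u+te$ with $t>0$, we have $[v,u]=1$ and $[u,v]=\|v\|^2-t[e,v]$. Therefore
$$m(u,v)=\frac{t[e,u+te]}{\|u+te\|^2}=t^2\big(B_u(e,e)+o(1)\big),\qquad t\to0.$$
For small $t$, these numbers lie outside $\Sigma_\theta$, and their moduli cover an interval $(0,R]$. This is the hypothesis of Lemma 3.1. $\square$

## 4. Applications

### 4.1. Application to the Parallel Algorithm

The case $c=0$ of Theorem 3.3 shows that the hypotheses of Theorem WCK alone permit no improvement in the order of the residual. This holds however close $K$ is to its Hilbert space value.

**Corollary 4.1.** *In (1.2), take $\alpha_n=2/(n+3)$, $\beta_n=\gamma_n=(1-\alpha_n)/2$, and $\delta_{i,n}=1/N$. For arbitrary retracts in a space satisfying (1.1),*
$$r(x_n)\le\frac{16\operatorname{dist}(x_0,\Omega)}{n+3},\qquad c\,d(x_n)^2\le\frac{16N\operatorname{dist}(x_0,\Omega)^2}{n+3}.\tag{4.1}$$
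*For every $K>1/\sqrt2$, there is a space with best smooth constant $K$, satisfying all hypotheses of Theorem WCK, in which no retraction method has worst-case residual $o(1/n)$ over problems with $\operatorname{dist}(x_0,\Omega)\le1$.*

*Proof.* For (4.1) we follow [5]. Fix $z\in\Omega$, and put $\Delta=\|x_0-z\|$ and $V=(I+G)/2$. Then $x_{n+1}=\alpha_nx_0+(1-\alpha_n)Vx_n$ and $\|x_n-z\|\le\Delta$. The numbers $s_n=\|x_{n+1}-x_n\|$ satisfy
$$s_n\le(1-\alpha_n)s_{n-1}+2\Delta(\alpha_{n-1}-\alpha_n),\qquad s_0\le2\Delta/3.$$
Thus $(n+2)(n+3)s_n\le(n+1)(n+2)s_{n-1}+4\Delta$, which gives $s_n\le4\Delta/(n+3)$. Hence
$$r(x_n)=2\|x_n-Vx_n\|\le2(s_n+2\Delta\alpha_n)\le\frac{16\Delta}{n+3}.$$
Lemma 2.2 gives the second estimate. The last assertion is Theorem 3.3 with $c=0$ and $\kappa=2K^2$. $\square$

### 4.2. Application to Hilbert Spaces and Their Renormings

**Corollary 4.2.** *For $X$ as in Theorem 3.4, we have $d_n(\ell^2(X))=O(1/n)$ if and only if $X$ is a Hilbert space.*

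*Proof.* If $X$ is a Hilbert space, apply Theorem 3.2 with $\theta=0$. Otherwise $\theta(X)>0$ by Lemma 2.4, and Theorem 3.4 excludes this rate. $\square$

Finally, the restriction to affine combinations can be removed if the method knows the norm only up to an orthogonal change of coordinates. We use Nemirovsky's rotation argument [17].

A *deterministic method with $n$ queries* chooses points $z_1,\dots,z_{n+1}\in\ell^2$ and outputs $z_{n+1}$. Each point is an arbitrary function of the values of $Q_1$ and $Q_2$ at the preceding points. In particular, the method may use the inner product of $\ell^2$ freely.

**Corollary 4.3.** *Let $\|\cdot\|$, $b$, and $\sigma$ be as in Theorem 3.3. For every deterministic method with $n$ queries, there are an orthogonal operator $U$ on real $\ell^2$ and two affine retracts for the norm $\|U^{-1}\cdot\|$ such that, in this norm,*
$$\operatorname{dist}(0,\Omega)=1,\qquad d(z_{n+1})\ge b(2n+1)^{-\sigma},\qquad r(z_{n+1})\ge b(2n+1)^{-2\sigma}.$$

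*Proof.* Take the problem of Theorem 3.3 for $2n+1$ steps, translated so that $x_0=0$. Then the $S_j$ are finite-dimensional linear subspaces. They increase strictly up to $S_{2n+1}$. Otherwise they would remain constant from some index $j\le2n$ onward, and (3.2) would contradict Theorem 3.2.

We construct orthogonal operators $U_k$ such that, for the retractions $U_kQ_iU_k^{-1}$, the first $k$ points chosen lie in $U_kS_{2k-1}$. Start with $U_0=I$. Given $U_{k-1}$, the first $k-1$ points and their answers lie in $Y=U_{k-1}S_{2k-2}$, and they determine $z_k$.

The space $U_{k-1}S_{2k-1}$ contains a nonzero vector orthogonal to $Y$. So there is an orthogonal operator $O$ that fixes $Y$ pointwise and satisfies $z_k\in OU_{k-1}S_{2k-1}$. Put $U_k=OU_{k-1}$. The earlier points and answers are unchanged, which completes the induction.

For $U=U_{n+1}$ we have $U^{-1}z_{n+1}\in S_{2n+1}$, and (3.2) gives the result. $\square$

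## References

[1] H. K. Xu, "Inequalities in Banach spaces with applications," *Nonlinear Analysis* 16 (1991), 1127–1138.

[2] U. Witthayarat, Y. J. Cho, and P. Kumam, "Convergence of an iterative algorithm for common solutions for zeros of maximal accretive operator with applications," *Journal of Applied Mathematics* (2012).

[3] Yu. Nesterov, "A method of solving a convex programming problem with convergence rate $O(1/k^2)$," *Soviet Mathematics Doklady* 27 (1983), 372–376.

[4] S. Reich and R. Zalas, "Polynomial estimates for the method of cyclic projections in Hilbert spaces," *Numerical Algorithms* 94 (2023).

[5] S. Sabach and S. Shtern, "A first order method for solving convex bilevel optimization problems," *SIAM Journal on Optimization* 27 (2017), 640–660.

[6] J. P. Contreras and R. Cominetti, "Optimal error bounds for non-expansive fixed-point iterations in normed spaces," *Mathematical Programming* 199 (2023), 343–374.

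[7] J. Park and E. K. Ryu, "Exact optimal accelerated complexity for fixed-point iterations," *Proceedings of the 39th International Conference on Machine Learning* (2022).

[8] S. Reich, "A limit theorem for projections," *Linear and Multilinear Algebra* 13 (1983), 281–290.

[9] C. Badea and Yu. I. Lyubich, "Geometric, spectral and asymptotic properties of averaged products of projections in Banach spaces," *Studia Mathematica* 201 (2010), 21–35.

[10] C. Badea and D. Seifert, "Quantified asymptotic behaviour of Banach space operators and applications to iterative projection methods," arXiv:1704.00437 (2017).

[11] V. A. Liskevich and M. A. Perelmuter, "Analyticity of submarkovian semigroups," *Proceedings of the American Mathematical Society* 123 (1995), 1097–1104.

[12] G. Szegő, "Über einen Satz von A. Markoff," *Mathematische Zeitschrift* 23 (1925), 45–61.

[13] O. Nevanlinna, *Convergence of Iterations for Linear Equations*, Birkhäuser, 1993.

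[14] M. Sion, "On general minimax theorems," *Pacific Journal of Mathematics* 8 (1958), 171–176.

[15] Ch. Lubich, "Discretized fractional calculus," *SIAM Journal on Mathematical Analysis* 17 (1986), 704–719.

[16] M. M. Day, "Some more uniformly convex spaces," *Bulletin of the American Mathematical Society* 47 (1941), 504–507.

[17] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *Journal of Complexity* 8 (1992), 153–175.
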